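# Synthetic Principal Component Design Is Optimal at Initialization: A Short Proof of the Global Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the treated units of a synthetic control experiment is a hard combinatorial problem. Lu, Li, Ying and Blanchet (2022) attack it with two spectrally initialized power iterations, SPCD and NormSPCD. Their main theorem says that both reach the global optimum under a realizable linear factor model with small noise and polynomially many pre-treatment periods. We give a short proof. With high probability, every entry of the inverse regularized Gram matrix has the sign prescribed by the realizable design. That design is then optimal by the triangle inequality, and both algorithms start at it and never move. The proof needs no lower bound on the weight parameter $\epsilon$ for either algorithm. It gives an explicit noise threshold of order $\epsilon^2$, and we show that this order cannot be improved.

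## 1. Introduction

When an experiment has few units, it matters a great deal which of them are treated. Synthetic design (Doudchenko et al. 2021; Abadie and Zhao 2021) uses pre-treatment outcomes to choose two groups, together with weights, whose weighted averages track each other. Lu, Li, Ying and Blanchet (2022), henceforth LLYB, turn this choice into a phase synchronization problem. Their Theorem 3 states that a generalized power method and its normalized variant solve the problem globally under a factor model.

Their proof adapts the theory of complex phase synchronization. It bounds the initial error, shows that a potential increases, and separates good fixed points from bad ones. It then certifies the good ones through a Riemannian Hessian and derives a rate from a local error bound. Most of these steps are carried out once for each algorithm. This leads us to ask: *does the guarantee require an analysis of the iterations at all?*

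It does not. Let $D\in\{-1,1\}^N$ be the realizable assignment, and let $C$ be the inverse Gram matrix used by the algorithms. We show that

$$D_iD_jC_{ij}>0\qquad\text{for all } i,j. \tag{S}$$

Under (S), the choice $y=D$ maximizes each term of $y^\top Cy$ separately. Moreover, all the terms in a coordinate of the update have the same sign, so no positive normalization can change the result. Both (S) and the exactness of the initialization follow from a single Rayleigh quotient.

**Paper organization.** Section 2 recalls the design problem. Section 3 describes the algorithms and states the guarantee. Section 4 examines the noise threshold, and Section 5 concludes. The proof of the guarantee is in the Appendix.

### 1.1 Related Work

**Synthetic Design.** The synthetic control estimator (Abadie, Diamond and Hainmueller 2010) was made a design criterion by Doudchenko et al. (2021) and Abadie and Zhao (2021). The reduction to synchronization, both algorithms, and the theorem reproved here are due to LLYB. We know of no other proof of their theorem.

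**Phase Synchronization.** The spectral method goes back to Singer (2011). LLYB build on the certificate of Bandeira, Boumal and Singer (2017) and on the convergence analyses of Boumal (2016) and Liu, Yue and So (2017). McRae (2025) gives short landscape proofs for relaxations to spheres, using a Laplacian certificate. The closest result in spirit is that of Abbe, Fan, Wang and Zhong (2020). They show by entrywise perturbation analysis that the rounded eigenvector alone recovers a sign vector observed in Gaussian noise. These works do not treat the inverse Gram matrix of a factor model.

**Sign Patterns and Positivity.** Our ingredients are classical. Property (S) says that the signed graph of $C$ is balanced in the sense of Harary (1953). The Perron–Frobenius theory of eventual positivity shows that a resolvent near a simple eigenvalue inherits the positivity of the spectral projection, and that this survives small perturbations (Daners, Glück and Kennedy 2016; Daners and Glück 2017, Proposition 3.8). Our Lemma 1 is a quantitative symmetric version of this principle. Its first step is the variational overlap bound of Eckart (1930). Our contribution is to show that these ideas replace the entire convergence analysis.

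### 1.2 Main Contributions

- We prove Theorem 3 of LLYB with three short lemmas that treat both algorithms at once. Beyond textbook facts, we use only the matrix Chernoff bound, in the place where LLYB use the matrix Bernstein bound.
- We obtain a stronger conclusion. For every $\epsilon$, both algorithms are exactly optimal from iteration zero.
- We make "small enough noise" explicit, with the best possible power of $\epsilon$. This corrects a threshold given in the appendix of LLYB.

## 2. Mathematical Formulations

**Problem setup.** We observe pre-treatment outcomes $Y_1,\dots,Y_T\in\mathbb R^N$ for $N\ge2$ units, and put $G=\frac1T\sum_tY_tY_t^\top$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. For a matrix $A$, we write $A^\dagger$ for its pseudoinverse and $\|A\|_\infty$ for its largest absolute row sum.

### 2.1 Synthetic Design

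The designer seeks an assignment $y\in\{-1,1\}^N$ and weights $w\ge0$ that solve

$$\min_{y,w}\ \frac1T\sum_{t=1}^T\Big(\sum_i y_iw_iY_{it}\Big)^2+\sigma\sum_iw_i^2
\quad\text{s.t.}\quad \sum_{i:y_i=1}w_i=\sum_{i:y_i=-1}w_i=1, \tag{1}$$

where $\sigma$ is the noise variance. For parameters $\alpha>0$ and $\lambda\ge0$, define

$$M=G+\alpha I+\lambda\mathbf 1\mathbf 1^\top,\qquad C=M^{-1}.$$

LLYB penalize the difference between the two groups' total weights and arrive at the synchronization problem

$$\max_{y\in\{-1,1\}^N}\ y^\top Cy. \tag{2}$$

Their guarantee concerns (2). The following version of their reduction, proved in Appendix B, carries it back to (1).

**Proposition 1.** *Let $\sigma>0$. If $D\in\{-1,1\}^N$ satisfies (S) for $\alpha=\sigma$ and every $\lambda\ge0$, then $D$ is an optimal assignment in (1).*

## 3. Algorithm Description

### 3.1 Generalized Power Methods

Both algorithms start from $y^0=\operatorname{sgn}(v)$, where $v$ is an eigenvector of $M$ for its smallest eigenvalue. For a parameter $\beta\ge0$, they iterate

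$$y^{k+1}=\operatorname{sgn}\big[(C+\beta I)(y^k/d)\big], \tag{3}$$

where the division is entrywise. **SPCD** uses $d=\mathbf 1$, and **NormSPCD** uses $d_i=\sqrt{C_{ii}}$. Finally, the assignment is fixed and the convex problem that remains in (1) is solved for the weights.

We average the Gram matrix, as in (1). The pseudocode of LLYB uses $TG$ instead. Its iterates are those of (3) with parameters $(\alpha/T,\lambda/T,T\beta)$, so it is covered as well.

### 3.2 Global Guarantee

The assumptions below are Assumptions 1 and 2 of LLYB, with the sampling and regularity conditions of their Appendix 3.2.4.

**Assumption 1 (Factor model).** Before treatment, $Y_{jt}=\delta_t+\theta_t^\top\mu_j+e_{jt}$ with fixed unit factors $\mu_j$. The time factors $f_t=(\theta_t^\top,\delta_t)^\top$ and the noise are drawn i.i.d. across periods. Given $f_t$, the $e_{jt}$ are independent with mean zero and variance $\sigma$.

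**Assumption 2 (Realizability).** For some $\epsilon\in(0,1]$ there is a vector $z\in\mathbb R^N$ of signed weights, unique up to sign, such that

$$\mathbf 1^\top z=0,\qquad \sum_iz_i\mu_i=0,\qquad \|z\|^2=N,\qquad \epsilon\le|z_i|\le1/\epsilon .$$

The realizable assignment is $D=\operatorname{sgn}(z)$.

Let $\Lambda$ have rows $(\mu_j^\top,1)$, and put $\Sigma=\Lambda\,\mathbb E[f_tf_t^\top]\Lambda^\top$. Then

$$\mathbb E\,Y_tY_t^\top=\Sigma+\sigma I,\qquad \Sigma z=0 .$$

**Assumption 3 (Regularity).** The matrix $\Sigma$ has rank $N-1$. For constants $C_1$ and $C_2$, we have $\|\Sigma^\dagger\|\le C_1$, and $\|Y_t\|^2\le C_2$ almost surely.

The rank condition is the form in which LLYB use uniqueness and the nondegeneracy of the time factors. They also assume $\|\Sigma^\dagger\|_\infty=O(N^{c_1})$ and $\|Y_tY_t^\top\|_\infty=O(N^{c_2})$. Theorem 1 needs neither of these two bounds.

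**Theorem 1.** *Let Assumptions 1–3 hold, let $p\in(0,1)$, and put $h=\epsilon^2/(32C_1N)$. Suppose that*

$$\sigma\le h,\qquad T\ \ge\ \frac{C_2}{h}\log\frac Np\ =\ \frac{32C_1C_2N}{\epsilon^2}\log\frac Np .$$

*With probability at least $1-p$, the following hold for all $\alpha\in(0,h]$, $\lambda\ge0$ and $\beta\ge0$.*

1. *The global maximizers of (2) are exactly $D$ and $-D$.*
2. *SPCD and NormSPCD both satisfy $y^k=y^0\in\{D,-D\}$ for all $k\ge0$. In particular, both converge to a global optimum at a linear rate.*
3. *The final convex step returns a global optimum of (1).*

**Remark 1.** The argument of LLYB for SPCD requires $\epsilon^2+2\epsilon-2>0$, that is, $\epsilon>\sqrt3-1$. Theorem 1 has no such restriction.

**Remark 2.** Taking traces in Assumption 3 gives $(N-1)/C_1\le\operatorname{tr}\Sigma\le C_2$. Hence

$$h\ge\frac{\epsilon^2}{32C_1(1+C_1C_2)} .$$

With $C_1$ and $C_2$ treated as constants, as they are in LLYB, it therefore suffices that $\sigma,\alpha\le c\,\epsilon^2$ and $T\ge c'\epsilon^{-2}\log(2/p)$. Here $c$ and $c'$ depend only on $C_1$ and $C_2$.

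The appendix of LLYB also gives conditions in terms of row sums, and it analyzes the normalized iteration with $d=|z|$ in place of $\sqrt{\operatorname{diag}C}$. Theorem 1 does not need statements of this kind. They are useful when $C_2$ is allowed to grow with $N$, so we give short proofs in Appendix D.

**Proposition 2.** *Let $\|z\|^2=N$, $\epsilon\le|z_i|\le1/\epsilon$ and $D=\operatorname{sgn}(z)$. Let $C$ be a positive multiple of $zz^\top+\Delta$, where $\Delta$ is symmetric and $\|\Delta\|_\infty<\epsilon^2N/3$. Then $\pm D$ are the only maximizers of (2), and every leading eigenvector of $C$ has sign vector $\pm D$. The update (3) fixes $\pm D$ for $d=\mathbf 1$ and for $d=|z|$.*

**Corollary 1.** *Let Assumptions 1–3 hold, and fix $\alpha>0$ and $\lambda\ge0$. The conclusions of Proposition 2 hold for $C=M^{-1}$ with probability at least $1-p$ if*

$$(\sigma+\alpha)\,\|(\Sigma+\lambda\mathbf 1\mathbf 1^\top)^\dagger\|_\infty\le\frac{\epsilon^2}{6},\qquad T\ge\frac{800\,C_2^2N^3}{\epsilon^4h^2}\log\frac{2N^2}{p}.$$

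The deterministic theorem of LLYB for SPCD assumes $\|\Delta\|_\infty\le(\epsilon^2+2\epsilon-2)N/28$. This bound is at most $\epsilon^2N/28$, so Proposition 2 contains that theorem.

## 4. Sharpness Study

The main theorem of LLYB asks only that $\sigma$ be small enough. Their appendix (Corollary 1 there) further asserts that noise of order $\epsilon$ suffices for NormSPCD when $\|\Sigma^\dagger\|_\infty$ is bounded. We show that this further assertion fails for the algorithm as defined. This section is not used in the proof of Theorem 1.

Both examples use the same construction. Take $z\perp\mathbf 1$ with $\|z\|^2=N$, and let $P=I-zz^\top/N$. Take $B\succeq0$ with kernel $\mathbb Rz$, and $\rho>0$ with $\rho\|B\|_\infty\le1/2$. Set

$$\Sigma=B^\dagger-\rho P,\qquad \sigma=\alpha=\rho/2,\qquad\lambda=0 .$$

The choices $\alpha=\sigma$ and $\lambda=0$ are those of LLYB's appendix. We have $\Sigma^\dagger=B(I-\rho B)^{-1}$, so the spectral and row-sum norms of $\Sigma^\dagger$ are at most twice those of $B$.

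To obtain a factor model, let the columns of $\Lambda$ be a basis of $z^\perp$ ending with $\mathbf 1$. Put $f_t=\Lambda^\dagger\Sigma^{1/2}\xi_t$ and $e_t=\sqrt\sigma\,\xi_t'$, where $\xi_t,\xi'_t$ are independent uniform sign vectors. Assumptions 1–3 hold with $C_2=N(\|\Sigma\|^{1/2}+\sigma^{1/2})^2$. As $T\to\infty$, almost surely

$$C\ \longrightarrow\ (\Sigma+\rho I)^{-1}=\frac{zz^\top}{N\rho}+B .$$

We compute with this limit. Our conclusions rest on finitely many strict inequalities, so they hold for the sample with probability tending to one.

The update never sends $D$ to $-D$, because $(D/d)^\top(C+\beta I)(D/d)>0$. So if $\pm D$ are the only optima and the update changes a coordinate of $D$, the algorithm cannot converge to an optimum, even up to sign.

### 4.1 The Order $\epsilon^2$ Is Necessary

Let $N=6$, $a=\sqrt{3-2\epsilon^2}$, and

$$z=(a,-a,\epsilon,\epsilon,-\epsilon,-\epsilon)^\top,\qquad b=(0,0,3,-1,1,1)^\top,\qquad B=P+3bb^\top .$$

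Let $\epsilon\to0$ with $\rho/\epsilon^2\to\infty$ and $\rho/\epsilon\to0$. We may take $C_1=74$ and $C_2=24$ throughout, and

$$C=I+3bb^\top+\frac{1-\rho}{6\rho}\,zz^\top .$$

Every $D_iD_jC_{ij}$ is at least $-9$, while $D_1D_jC_{1j}\to\infty$ for every $j$. If $y\ne\pm D$ differs from $D$ exactly on the set $J$, then

$$D^\top CD-y^\top Cy=4\sum_{i\in J,\ j\notin J}D_iD_jC_{ij}\to\infty,$$

since some term involves unit 1. Thus $\pm D$ are the only optima for small $\epsilon$.

Now consider the third coordinate of $(C+\beta I)(D/d)$. Units 1 and 2 contribute $O(\epsilon/\sqrt\rho)$, which tends to zero. We have $C_{33}\to28$, and for $j=4,5,6$ we have $D_jC_{3j}\to-9$ and $d_j\to2$. The coordinate therefore tends to

$$\frac{28+\beta}{\sqrt{28}}-\frac{27}2,$$

which is negative for $0\le\beta\le40$. Since $D_3=1$, NormSPCD fails although $\sigma=o(\epsilon)$. As $\rho/\epsilon^2$ may diverge arbitrarily slowly, the order $\epsilon^2$ in Remark 2 is optimal.

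### 4.2 Row Sums Alone Do Not Control NormSPCD

Let $\epsilon=1$ and $N=k^2$ with $k$ even, and let $z=D$ have equally many signs of each kind. We specify $B$ after conjugation by $\operatorname{diag}(D)$, which turns $z$ into $\mathbf 1$. Let $b_1=1$, let $b_2=\dots=b_{k+1}=-1/k$, and let the other entries of $b$ vanish. Let $P'$ be the orthogonal projection onto the zero-sum vectors supported on the last $N-k-1$ units. Put

$$B=bb^\top+P'+P/N .$$

Then $\|B\|_\infty\le3$. For any fixed $\rho<1/9$, Proposition 2 shows that $\pm D$ are the only optima.

Let $k\to\infty$ and consider the first coordinate of $(C+\beta I)(\mathbf 1/d)$.

- Unit 1 contributes $1+\beta+o(1)$.
- Each of the next $k$ units has $C_{1j}=-1/k+O(k^{-2})$ and $d_j=\Theta(1/k)$. Together they contribute $-\Theta(k)$.
- Each remaining unit has $C_{1j}=O(1/N)$ and $d_j\to1$. Together they contribute $O(1)$.

For every fixed $\beta$, the sum is eventually negative. So Corollary 1 cannot be extended to $d=\sqrt{\operatorname{diag}C}$, and a noise threshold for NormSPCD must depend on $N$ or $C_2$, as ours does.

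## 5. Conclusion

The global guarantee for synthetic principal component design follows from the sign pattern of one matrix. In the regime of Theorem 1, the spectral step already solves the design problem. The gains from normalization that LLYB observe on real data must therefore arise outside this regime. Explaining them would require a model with larger noise or with many nearly balanced designs.

# Appendix

## A. Organization of the Appendix

- Appendix B proves Proposition 1, which is used only for part 3 of Theorem 1.
- Appendix C proves Theorem 1. Its three lemmas are the entire proof of the guarantee of LLYB, namely parts 1 and 2.
- Appendix D proves the row-sum statements, on which Theorem 1 does not depend.

## B. From Synchronization to Synthetic Design

*Proof of Proposition 1.* Substitute $W_i=y_iw_i/2$. Up to a factor of 4, problem (1) minimizes $Q(W)=W^\top(G+\sigma I)W$ subject to $\|W\|_1=1$ and $\mathbf 1^\top W=0$.

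Take $\alpha=\sigma$ and put $W^\lambda=CD/(D^\top CD)$. By (S), this vector has sign vector $D$, so $\|W^\lambda\|_1=D^\top W^\lambda=1$. For any feasible $W$, choose $y\in\{-1,1\}^N$ with $y^\top W=1$. Cauchy–Schwarz and (S) give

$$1\le(y^\top Cy)(W^\top MW)\le(D^\top CD)\,Q(W).$$

Therefore

$$Q(W^\lambda)+\lambda(\mathbf 1^\top W^\lambda)^2=(W^\lambda)^\top MW^\lambda=\frac1{D^\top CD}\le Q(W).$$

Any limit point $W^\ast$ of $W^\lambda$ as $\lambda\to\infty$ is thus feasible and optimal, and it satisfies $D_iW_i^\ast\ge0$ for all $i$. So $(D,2|W^\ast|)$ solves (1). ∎

## C. Optimization Theory

Let $0<m_1\le m_2\le\cdots$ be the eigenvalues of $M$. Let $v$ be a unit eigenvector for $m_1$, with its sign chosen so that $z^\top v\ge0$.

### C.1 The Spectral Initialization

**Lemma 1.** *If $z^\top Mz<\epsilon^2m_2/4$, then $\operatorname{sgn}(v)=D$ and (S) holds.*

*Proof.* Write $z=cv+r$ with $r\perp v$ and $0\le c\le\sqrt N$. Since $m_2\|r\|^2\le z^\top Mz$, we have $\|r\|<\epsilon/2$. Hence $cD_iv_i=|z_i|-D_ir_i>\epsilon/2$, and so

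$$D_iv_i>\frac{\epsilon}{2\sqrt N}\qquad\text{for all } i .$$

By the spectral theorem, $m_1C=vv^\top+R$ with

$$\|R\|=\frac{m_1}{m_2}\le\frac{z^\top Mz}{Nm_2}<\frac{\epsilon^2}{4N}.$$

Thus $m_1D_iD_jC_{ij}\ge(D_iv_i)(D_jv_j)-\|R\|>0$. ∎

### C.2 The Generalized Power Method

**Lemma 2.** *Under (S), the maximizers of (2) are exactly $\pm D$. Both are fixed by (3) for every $\beta\ge0$ and every vector $d$ with positive entries.*

*Proof.* We have $y^\top Cy\le\sum_{i,j}|C_{ij}|$. Equality holds exactly when $y_iy_j=D_iD_j$ for all $i,j$, that is, when $y=\pm D$. Moreover,

$$D_i\big[(C+\beta I)(D/d)\big]_i=\sum_j\frac{|C_{ij}|}{d_j}+\frac{\beta}{d_i}>0 .$$

So $D$ is fixed, and by symmetry so is $-D$. ∎

### C.3 Generative Models

We use the matrix Chernoff bound in the following form (Tropp 2012, Theorem 1.1 with $\delta=1/2$). Let $X_t$ be independent positive semidefinite $n\times n$ matrices with $\|X_t\|\le L$ almost surely and $\sum_t\mathbb EX_t\succeq mI$. Then

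$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le \frac m2\Big)\le n\,(2/e)^{m/(2L)}\le n\,e^{-m/(8L)} .$$

**Lemma 3.** *Under the hypotheses of Theorem 1, with probability at least $1-p$ we have $z^\top Mz<\epsilon^2m_2/4$ for all $\alpha\in(0,h]$ and $\lambda\ge0$.*

*Proof.* On $z^\perp$ we have $\Sigma\succeq I/C_1$. Apply the Chernoff bound to the compressions of $Y_tY_t^\top$ to $z^\perp$, with $n=N-1$, $L=C_2$ and $m=T/C_1$. Outside an event of probability at most $(N-1)p/N$, every unit vector $x\perp z$ satisfies $x^\top Gx\ge1/(2C_1)$. Since $M\succeq G$, the Courant–Fischer formula then gives $m_2\ge1/(2C_1)$.

Next, the variables $\zeta_t=(z^\top Y_t)^2/(NC_2)$ are independent, lie in $[0,1]$, and have mean $\sigma/C_2\le h/C_2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\zeta_t}\le e^{2h/C_2}$. Markov's inequality gives

$$\mathbb P\big(z^\top Gz\ge3Nh\big)=\mathbb P\Big(\sum_t\zeta_t\ge\frac{3Th}{C_2}\Big)\le e^{-Th/C_2}\le\frac pN .$$

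Outside these two events, using $\mathbf 1^\top z=0$,

$$z^\top Mz=z^\top Gz+\alpha N<4Nh=\frac{\epsilon^2}{8C_1}\le\frac{\epsilon^2m_2}4 . \qquad ∎$$

*Proof of Theorem 1.* On the event of Lemma 3, Lemma 1 gives $y^0=\pm D$ and (S). Lemma 2 then gives parts 1 and 2. If $\sigma>0$, part 3 follows from Proposition 1, because the same event covers $\alpha=\sigma$ and all $\lambda$. If $\sigma=0$, then $z^\top Y_t=0$ almost surely, so $D$ with weights $2|z|/\|z\|_1$ attains the value zero in (1). ∎

## D. Row-Sum Conditions

*Proof of Proposition 2.* After rescaling and conjugating by $\operatorname{diag}(D)$, we may assume $C=zz^\top+\Delta$ and $D=\mathbf 1$. Put $\kappa=\|\Delta\|_\infty$. By symmetry, $\|\Delta\|\le\kappa$.

*Optimality.* Up to sign, any $y\ne\pm\mathbf 1$ equals $-1$ exactly on a set $J$ with $1\le|J|\le N/2$. Then

$$\mathbf 1^\top C\mathbf 1-y^\top Cy=4\sum_{i\in J,\ j\notin J}C_{ij}\ge4|J|\,(\epsilon^2N/2-\kappa)>0 .$$

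*Initialization.* Testing against $z$ shows that the largest eigenvalue $\nu$ of $C$ is at least $N-\kappa>0$. Scale a corresponding eigenvector $x$ so that $\max_i|x_i|=1$ and $z^\top x\ge0$. It satisfies

$$\nu x_i=z_i(z^\top x)+(\Delta x)_i .$$

A coordinate with $|x_i|=1$ gives $z^\top x\ge\epsilon(N-2\kappa)$. Then every coordinate satisfies $\nu x_i\ge\epsilon^2(N-2\kappa)-\kappa>0$.

*Fixed points.* We have $(C\mathbf 1)_i\ge\epsilon^2N-\kappa>0$ and $(C(\mathbf 1/z))_i\ge\epsilon N-\kappa/\epsilon>0$. Adding $\beta/d_i$ preserves both inequalities. ∎

*Proof of Corollary 1.* Put $\rho=\sigma+\alpha$. Since $C_2\ge1/C_1\ge h$, the assumed bound on $T$ implies that of Theorem 1. If $\rho\le h$, Lemmas 1–3 give the result. So assume $\rho>h$.

Write $M=A+\rho I+E$, where $A=\Sigma+\lambda\mathbf 1\mathbf 1^\top$ and $E=G-\mathbb EG$. Because $|Y_{it}Y_{jt}|\le C_2$, Hoeffding's inequality gives

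$$\mathbb P(|E_{ij}|>s)\le2e^{-Ts^2/(2C_2^2)} .$$

Take $s=\epsilon^2h/(20N^{3/2})$ and a union bound over the entries. With probability at least $1-p$, we have $\|E\|\le\epsilon^2\rho/(20\sqrt N)$. In particular $M\succeq\rho I/2$, and the resolvent identity gives

$$\|\rho C-\rho(A+\rho I)^{-1}\|_\infty\le\frac{2\sqrt N\,\|E\|}{\rho}\le\frac{\epsilon^2}{10}.$$

The kernel of $A$ is $\mathbb Rz$, so

$$\rho(A+\rho I)^{-1}=\frac{zz^\top}N+\rho A^\dagger(I+\rho A^\dagger)^{-1}.$$

Since $\rho\|A^\dagger\|_\infty\le\epsilon^2/6$, the Neumann series bounds the row-sum norm of the last term by $\epsilon^2/5$. Hence $\|N\rho C-zz^\top\|_\infty\le\frac3{10}\epsilon^2N$, and Proposition 2 applies. ∎
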